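# The price of a valid posterior distribution for the model in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior model probabilities are the usual way to express uncertainty about which predictors belong in a regression. They are *valid* if a true sub-model assertion receives probability at most $\alpha$ with frequency at most $\alpha$, for all small $\alpha$. We determine, up to logarithmic factors, what validity costs a Bayesian who may use any prior, including an improper or design-dependent one. For Gaussian designs with $n$ observations and $p\le n/2$ predictors, the answer changes abruptly near $p=\sqrt n$. Below this point, a valid posterior can detect a signal at a cost of $\log p$ units of log-likelihood per variable, as a prior-free inferential model does. Above it, the cost is $p$ per variable for every valid prior, and an explicit prior attains this. In particular, when $p$ is proportional to $n$, every valid posterior overlooks some signals whose t-statistics are as large as $\exp(n^{1-o(1)})$. If the error variance is known, a valid posterior is almost constant in the data throughout a ball of super-polynomial radius.

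## 1 Introduction

### 1.1 Background

An analyst who selects variables in a linear regression usually also wants to say how uncertain the selection is. The most common answer is a posterior distribution on the set of models. Suitable priors adjust for multiplicity (Scott and Berger 2010), and their posteriors concentrate on the true model when all non-zero coefficients are large (Castillo et al. 2015; Yang et al. 2016). But uncertainty quantification matters most when some coefficients are not large.

Martin et al. (2014) asked that statements about the model be calibrated whatever the coefficients are. Working in the inferential model (IM) framework of Martin and Liu (2013), they achieved this with a hyper-cube predictive random set. They also showed numerically that three particular priors are poorly calibrated in a two-variable example, and remarked that they knew of no valid method other than the IM. This leaves open whether a better prior would remove the problem.

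Existing theory does not decide the question. The false confidence theorem of Balch et al. (2019) says that an additive distribution is miscalibrated for *some* assertion, and Martin (2024) identifies a class of such assertions for the flat-prior Gaussian posterior. For the sub-model assertions considered here, however, additivity is no obstacle: the hyper-cube plausibilities are themselves the probabilities of a distribution on models (Section 2.1). Any obstacle must come from Bayes's rule.

Other related results concern different questions. Small omitted coefficients are known to distort inference after selection (Leeb and Pötscher 2005), and the weak correlations in a random design cause false discoveries for the lasso (Su et al. 2017). Ritov et al. (2014) describe failures of Bayesian estimation in high-dimensional models. Chen et al. (2026) find a $\sqrt n$ sparsity barrier for sup-norm recovery when signal and noise may depend on the design. Their barrier applies to all methods, whereas ours is specific to posteriors and occurs where least squares works well.

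### 1.2 Why the prior cannot be repaired: an illustration

The following account is informal. Suppose the noise variance is one, and the predictors $x_i$ have unit length and correlations of order $n^{-1/2}$. Fix a variable $j$ and a random set $I$ of $b=o(p)$ other variables. Give each $i\in I$ a coefficient of small size $\eta$, with the sign of $\langle x_i,x_j\rangle$.

No method can tell which variables lie in $I$. A distribution on models can therefore support the true assertion "the model is contained in $I$" only by supporting the empty model. But $\langle x_j,Y\rangle$ has mean of order $\eta b/\sqrt n$, and the Bayes factor between $\{j\}$ and the empty model cannot distinguish this from a real effect of $x_j$. So a valid posterior must ignore real effects of size nearly $p/\sqrt n$.

Effects that the posterior ignores are as good as invisible. The argument can thus be repeated with a larger $\eta$, and when $p\gg\sqrt n$ the losses compound.

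### 1.3 Main contributions

First, we prove three impossibility results that cover all priors, for almost all designs with $p$ slightly above $\sqrt n$ or larger.

- A posterior that recognizes a single effect of size somewhat below $p/\sqrt n$ gives, at some other parameter value, probability tending to one to a false assertion (Theorem 1).
- With unknown variance, a valid posterior has no power against some $s$-sparse signals that carry nearly $sp$ units of log-likelihood (Theorem 2).
- With known variance, a valid posterior barely responds to the data over a very large ball (Theorem 3).

Second, we construct a prior that is valid in finite samples for any given full-rank design (Theorem 4). It shows that both the rate in Theorem 2 and the threshold $\sqrt n$ are sharp up to logarithmic factors (Corollary 1).

### 1.4 Outline of the paper

Section 2 gives the definitions. The lower bounds are in Section 3, and the matching constructions are in Section 4. Section 5 discusses what remains open. Proofs are collected in the Appendix.

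## 2 Posteriors and IMs for regression

### 2.1 Model assertions and validity

Let $Y=X\beta+\sigma Z$, where $Z$ is standard normal in $\mathbb R^n$ and $X$ is fixed, of rank $p<n$, with columns $x_1,\dots,x_p$. For $J\subseteq[p]=\{1,\dots,p\}$, let $V_J$ be the span of the columns in $J$. Let $P_J$ and $Q_J$ be the projections onto $V_J$ and its orthogonal complement, and put $R_J=\|Q_JY\|^2$. The assertion that the model is contained in $J$ is $C_J=\{\beta_{J^c}=0\}$.

Throughout, fix an arbitrarily small $\alpha_0\in(0,1/2]$.

**Definition 1.** Plausibilities $\mathsf{pl}_Y(C_J)$ are *valid* if
$$
\mathsf P_{\beta,\sigma}\{\mathsf{pl}_Y(C_J)\le\alpha\}\le\alpha\quad\text{for all }J,\ \beta\in C_J,\ \sigma>0,\ \alpha\le\alpha_0 .
$$
In the known-variance case this is required only for $\sigma=1$.

This is weaker than the requirement of Martin et al. (2014), which covers all assertions and all levels.

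To describe their IM, put $M=(X^\top X)^{-1}$ and $\theta_j=\beta_j/\sqrt{M_{jj}}$. The least-squares estimator $\hat\theta$ has covariance $\sigma^2L$, where $L$ is a correlation matrix. If $T$ is the vector of t-statistics and $U$ has the null distribution of $T$, the hyper-cube IM reports
$$
\mathsf{pl}_Y(C_J)=\mathsf P_U\{\|U\|_\infty>\|T_{J^c}\|_\infty\}. \tag{1}
$$
These plausibilities are valid. Note that (1) is the probability that the random model $\{j:|T_j|\ge\|U\|_\infty\}$ is contained in $J$.

### 2.2 Posterior distributions

A *prior* is any sigma-finite measure $\Pi$ on the space $\Omega$ of pairs $(\tilde\beta,\tilde\sigma)$ for which
$$
dm_y=\tilde\sigma^{-n}\exp\{-\|y-X\tilde\beta\|^2/(2\tilde\sigma^2)\}\,d\Pi
$$
has finite, positive mass for almost all $y$. It may depend on $X$ in any way. The posterior is $\Pi_y=m_y/m_y(\Omega)$, and it is called valid if the probabilities $\Pi_Y(C_J)$ satisfy Definition 1.

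Write $\mathcal J$ for the support of $\tilde\beta$, and $\gamma=\tilde\beta/\tilde\sigma^2$. Our lower bounds rest on the identity
$$
dm_{y'}=e^{\langle X\gamma,\,y'-y\rangle}\,dm_y\qquad\text{whenever }\|y'\|=\|y\|. \tag{2}
$$
In the known-variance case we take $\tilde\sigma\equiv1$ and drop the factor $e^{-\|y\|^2/2}$ from $m_y$. Then (2) holds for all $y,y'$.

### 2.3 Generic designs

Let $\Lambda$ be a number with
$$
\Lambda\ge\log^3n,\qquad \Lambda^6\sqrt n\le p\le n/2, \tag{3}
$$
and put $\varepsilon=\Lambda/\sqrt n$. The choice $\Lambda=\log^3n$ is the relevant one except in Theorem 3.

**Definition 2.** A set $J$ is *regular* if
$$
\bigl|\langle x_i,Q_Jx_l\rangle-(1-|J|/n)\,\delta_{il}\bigr|\le\varepsilon\quad\text{for all }i,l\notin J .
$$
The design is *generic* if its singular values lie in $[1/4,2]$ and, for every $k$, at most a fraction $e^{-\Lambda}$ of the sets of size $k$ are irregular.

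**Lemma 1.** *Under (3), a matrix with independent $\mathsf N(0,1/n)$ entries is generic with probability tending to one.*

*Proof.* The singular values are within $\sqrt{p/n}+t$ of one, except with probability $2e^{-nt^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Given the columns in $J$, $n\langle x_i,Q_Jx_l\rangle$ is a sum of $n-|J|$ independent squares or products of standard normals. By Bernstein's inequality, $J$ is irregular with probability at most $2p^2e^{-c\Lambda^2}$, for an absolute $c>0$. Now apply Markov's inequality for each $k$. ∎

## 3 General impossibility results

In this section, (3) holds and $X$ is a fixed generic design. Limits are taken as $n\to\infty$, uniformly over such designs and over priors.

### 3.1 False confidence at every level

The first result makes no validity assumption. Let $e_j$ be the $j$th coordinate vector, and interpret $0/0$ as $0$.

**Theorem 1.** *Take any prior, any $j$, any $\sigma>0$, and any $r$ with $|r|\le p/(\Lambda^5\sqrt n)$. There are a set $I$, a vector $\beta'\in C_I$ and $\sigma'>0$ such that*
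$$
\mathsf E_{\beta',\sigma'}\,\Pi_Y(C_I)\le \mathsf E_{r\sigma e_j,\sigma}\,\Pi_Y(C_\varnothing\mid C_{\{j\}})+o(1).
$$
*In the known-variance case one may take $\sigma'=\sigma=1$.*

*Proof.* See Appendix A.2. ∎

Suppose a posterior selects the one-variable model consistently at a signal-to-noise ratio of order $\sqrt{\log p}$. Then the right-hand side tends to zero. At $(\beta',\sigma')$, that posterior becomes certain that some variable outside $I$ is needed, which is false. It is thus invalid at every fixed level, with error probability tending to one.

### 3.2 Validity forces insensitivity

To iterate the argument, we need to measure how strongly a posterior can react to the variables outside a model $J$. Put
$$
N_J=|\mathcal J\setminus J|,\qquad g_J=\max_{l\notin J}|\gamma_l|,\qquad K=\lceil3\Lambda\rceil .
$$

**Definition 3.** A point $y$ with $0<m_y(\Omega)<\infty$ is *$(J,r)$-tame* if
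$$
m_y(\Omega)\le e^{\Lambda}m_y(C_J)\quad\text{and}\quad\int_{\{N_J\le K\}}e^{rg_J}\,dm_y\le e^{3\Lambda}m_y(C_J).
$$

By (2), the second condition limits what sparse extensions of $J$ can gain when the scores $\langle x_l,y\rangle$, $l\notin J$, move by less than $r/K$. Define
$$
q(J,r)=\sup_{\beta\in C_J,\ \sigma}\mathsf P_{\beta,\sigma}\{Y\text{ is not }(J,r\sigma)\text{-tame}\},
$$
and let $\bar q_k(r)$ be the average of $q(J,r)$ over sets of size $k$. Both are non-decreasing in $r$.

**Proposition 1.** *For a valid posterior and large $n$, $\bar q_k(r_\star)\le e^{-\Lambda/2}$ for all $k\le p/4$, where*
$$
r_\star=\begin{cases}\sqrt p/\Lambda^3&\text{if the variance is unknown,}\\ \exp\{\Lambda/(15\log n)\}&\text{if the variance is known.}\end{cases}
$$

*Proof.* See Appendix A.3. ∎

The proof shows that tameness at radius $r$ for larger models implies tameness at radius $2r$ for smaller ones. It compares models that differ in one variable, in the manner of differential privacy (Dwork et al. 2006). A noiseless analogue of the resulting constraint is the convex set used by Dupuis and Ishii (1991) for the Skorokhod problem. No result from either paper is needed.

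### 3.3 Unknown variance

Measure the strength of a signal by
$$
\mathsf{info}(\beta,\sigma)=n\log\{1+\|X\beta\|^2/(n\sigma^2)\}.
$$
This is twice the Kullback–Leibler divergence from the true distribution to the nearest member of the empty model.

**Theorem 2.** *Suppose the variance is unknown and the posterior is valid. For every $\sigma>0$ and every integer $1\le s\le p/\Lambda^2$, there are a set $J$ of size $s$ and a vector $\beta\in C_J$ such that*
$$
\mathsf{info}(\beta,\sigma)\ge\frac{sp}{2\Lambda^{10}}\qquad\text{and}\qquad\Pi_Y(C_\varnothing\mid C_J)\to1\ \text{ in }\mathsf P_{\beta,\sigma}\text{-probability}.
$$
*Consequently, $\mathsf P_{\beta,\sigma}\{\Pi_Y(C_\varnothing)\le\alpha\}\le\alpha+o(1)$ for each fixed $\alpha<\alpha_0$.*

*Proof.* See Appendix A.4. ∎

To see how large these overlooked signals are, note that the singular value bounds give
$$
\|\theta\|_\infty\ge\|X\beta\|/(8\sqrt s). \tag{4}
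$$
Take $\Lambda=\log^3n$, $s=\lfloor p/\Lambda^2\rfloor$, and $p\ge n^{1/2+\delta}$ for a fixed $\delta>0$. Then
$$
\|\theta\|_\infty/\sigma\ge\exp\{(p^2/n)^{1-o(1)}\}.
$$
The IM (1) rejects the empty model once this ratio is a large multiple of $\sqrt{\log p}$.

### 3.4 Known variance

With known variance, the conclusion applies to every signal in a ball.

**Theorem 3.** *Suppose $\sigma=1$ is known and the posterior is valid. Put $R=\exp\{\Lambda/(45\log n)\}$. For large $n$,*
$$
\sup_{\|y\|\le R}\ \sup_A|\Pi_y(A)-\Pi_0(A)|\le1/R .
$$

*Proof.* See Appendix A.5. ∎

For Gaussian designs one may take $\Lambda=(p^2/n)^{1/12}$. When $p$ is proportional to $n$, a valid posterior therefore treats every data vector of norm up to $\exp(n^{1/12-o(1)})$ almost exactly as it treats $y=0$.

## 4 The price of validity in regression

### 4.1 Valid priors

Now let $X$ be any design of rank $p<n$. Let $1+\omega$ be its largest variance inflation factor, and define
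$$
\omega=\max_j\frac{\|P_{[p]\setminus j}\,x_j\|^2}{\|Q_{[p]\setminus j}\,x_j\|^2},\qquad\kappa=\frac{n-p}{16\|L\|},
$$
where $\|L\|$ is the largest eigenvalue of $L$.

Give model $I$ the weight $e^{-\lambda|I|}(2\pi)^{-|I|/2}$. Within it, give $X\tilde\beta$ Lebesgue measure on $V_I$, and give $\tilde\sigma$ the density $\tilde\sigma^{\,n-|I|-2\kappa-1}$. Integration yields
$$
\Pi_Y(\mathcal J=I)\propto w_I:=e^{-\lambda|I|}R_I^{-\kappa}. \tag{5}
$$
These are tempered information-criterion weights, similar to the exponential weights of Leung and Barron (2006).

**Theorem 4.** *The posterior (5) is valid, with $\alpha_0=1/2$, in each of the following cases:*

*(a) $\lambda\ge\kappa\log(1+2\omega)+\log(4p)$;*

*(b) $\omega p\le1/8$ and $\lambda\ge2\log(4p)$.*

*Proof.* See Appendix A.6. ∎

### 4.2 A phase transition

**Definition 4.** The *price* of a plausibility function is the infimum of those $c$ for which
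$$
\mathsf P_{\beta,\sigma}\{\mathsf{pl}_Y(C_\varnothing)\le\alpha_0/2\}\ge3/4\quad\text{whenever }\beta\ne0\text{ and }\mathsf{info}(\beta,\sigma)\ge c\|\beta\|_0 .
$$
Let $c_{\rm Bayes}(X)$ be the infimum of the prices of all valid posteriors, with unknown variance.

**Corollary 1.** *Let $X$ have independent $\mathsf N(0,1/n)$ entries, with $p\to\infty$ and $p\le n/2$. With probability tending to one:*

*(i) the hyper-cube IM has price $O(\log p)$;*

*(ii) if $p\le\sqrt{n/32}$, then $c_{\rm Bayes}(X)=O(\log p)$;*

*(iii) if $p\ge\sqrt n\log^{18}n$, then $p/(2\log^{30}n)\le c_{\rm Bayes}(X)=O(p)$.*

*Proof.* As in Lemma 1, we may assume the singular values lie in $[1/4,2]$. Part (i) follows from (4), since $\mathsf{info}\le\|X\beta\|^2/\sigma^2$ and fixed quantiles of $\|U\|_\infty$ are $O(\sqrt{\log p})$. The lower bound in (iii) follows from Lemma 1 and Theorem 2.

For the upper bounds, note that $1\le\|L\|\le64$, so $\kappa\asymp n$. Each ratio defining $\omega$ is distributed as $\chi^2_{p-1}/\chi^2_{n-p+1}$, so $\omega\le4p/n$ with probability tending to one. Theorem 4 then permits $\lambda=2\log(4p)$ in (ii), and $\lambda\asymp p$ in (iii).

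Let $\beta$ have support $J$, with $\|X\beta\|/\sigma\to\infty$. With probability tending to one, $R_\varnothing/R_J\ge1+\|X\beta\|^2/(2n\sigma^2)$, and then
$$
\Pi_Y(C_\varnothing)\le w_\varnothing/w_J\le\exp\{\lambda|J|-\kappa\,\mathsf{info}(\beta,\sigma)/(2n)\}.
$$
Hence the price of (5) is $O(\lambda)$. ∎

### 4.3 High-dimensional designs

Theorems 1 and 2 need only a generic *submatrix*. Indeed, restricting the prior to $C_{J_0}$ can only raise $\Pi_Y(C_J)$ for $J\subseteq J_0$, and it preserves the ratios of these probabilities.

The two theorems therefore also cover Gaussian designs with $p\gg n$, even if validity is demanded only for models of size at most $k$. They hold with $k$ in place of $p$ whenever $\sqrt n\log^{18}n\le k\le n/2$.

## 5 Discussion

Valid posterior model probabilities exist for every full-rank design. For Gaussian designs with $p\le\sqrt{n/32}$, they achieve the IM's logarithmic price. Once $p$ is a little larger than $\sqrt n$, no prior is both valid and competitive with the IM. In that range, the shortcoming that Martin et al. (2014) observed for particular priors belongs to Bayes's rule itself.

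The results have limits. The lower bounds are asymptotic, and their logarithmic factors are too large to give numerical guidance at ordinary sample sizes. Theorems 2 and 3 use validity at levels as small as $e^{-\Lambda}$; under validity at a single fixed level, we prove only the polynomial loss in Theorem 1. The results concern the joint assertions $C_J$, and do not address weaker goals such as false discovery rate control. Finally, the priors in Theorem 4 are improper, and we do not know the best radius in Theorem 3.

## A Proofs

In A.1–A.5, $n$ is large and $b=\lfloor p/\Lambda^2\rfloor$. From (3),
$$
\Lambda^{12}\le p\le n,\qquad b\ge\Lambda^4\sqrt n/2,\qquad b/n\ge\Lambda^3\varepsilon/2 .
$$
Also, $e^{-\Lambda}$ is smaller than any fixed negative power of $n$. Rescaling the data and the prior together changes neither validity nor $q(J,r)$. When working at one parameter value, we may therefore take $\sigma=1$.

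### A.1 Two changes of measure

Consider two normal laws with covariance $\sigma^2\mathrm{Id}$ and means satisfying $\|\mu-\mu'\|\le4\sigma/\Lambda$. For $0\le f\le1$,
$$
\mathsf E_{\mu'}f\le2\,\mathsf E_\mu f+e^{-\Lambda}. \tag{6}
$$
Indeed, under $\mu'$ the log-likelihood ratio is at most $8/\Lambda^2+4\sqrt{2/\Lambda}\le\log2$, except with probability $e^{-\Lambda}$.

To use (2), we also need to shift the data without changing their norm.

**Lemma 2.** *Let $\mu,v\in V_I$ be orthogonal, with $\|v\|\le\sqrt n/\Lambda$, and let $Y\sim\mathsf N(\mu,\mathrm{Id})$. Put $d=n-|I|$, and let $\tau>0$ satisfy $\tau^2\in[1/2,1]$ and $|(1-\tau^2)d-\|v\|^2|\le1$. There is an event $G$ with $\mathsf P(G^c)\le4e^{-\Lambda}$ on which one can choose $c>0$ so that*
$$
Y'=P_IY+v+c\,Q_IY
$$
*has the same norm as $Y$. On $G$, $|c-1|=O\{\|v\|/(\Lambda\sqrt n)\}$. For all measurable $A$,*
$$
\mathsf P(G,\ Y'\in A)\le O(1)\,\mathsf P(P_IY+v+\tau Q_IY\in A).
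$$

*Proof.* Put $W=\|Q_IY\|^2\sim\chi^2_d$ and $\Delta=\|v\|^2+2\langle v,Y\rangle$. Let $G$ be the event that
$$
|\langle v,Y\rangle|\le\|v\|\sqrt{2\Lambda}\quad\text{and}\quad|W-d|\le3\sqrt{n\Lambda}.
$$
Standard normal and chi-square tail bounds give $\mathsf P(G^c)\le4e^{-\Lambda}$. On $G$, $|\Delta|\le2\|v\|\sqrt n/\Lambda$, and $c^2=1-\Delta/W$ has the stated properties.

Condition on $P_IY$ and on the direction of $Q_IY$, which are jointly independent of $W$. The variable $W'=\|Q_IY'\|^2/\tau^2=(W-\Delta)/\tau^2$ satisfies
$$
\tau^2(W'-W)=(1-\tau^2)(W-d)+\{(1-\tau^2)d-\|v\|^2\}-2\langle v,Y\rangle .
$$
Since $1-\tau^2=O(\Lambda^{-2})$, this is $O(\sqrt{n/\Lambda})$ on $G$.

The $\chi^2_d$ density $f$ has $(\log f)'(w)=(d-2-w)/(2w)$, which is $O(\sqrt{\Lambda/n})$ between $W$ and $W'$. Thus $f(W)\le O(1)f(W')$. The conditional density of $W'$, restricted to $G$, is therefore at most $O(1)f$, which proves the last claim. ∎

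### A.2 Proof of Theorem 1

Take $\sigma=1$ and define
$$
a=rn/b,\qquad\mu_I=aP_Ix_j,\qquad D=r^2(n/b-1),\qquad\sigma'^2=1-D/n .
$$
Then $|a|\varepsilon\le2/\Lambda^2$ and $D=o(n)$. Write $\mathsf E_I$ for expectation under $\mathsf N(\mu_I,\sigma'^2\mathrm{Id})$.

*Non-empty subsets of $I$ receive little mass.* Choose a uniform $b$-subset $I$ of $[p]\setminus\{j\}$, then a uniform $i\in I$, and put $H=I\setminus\{i\}$. If $H$ is regular, then
$$
\|\mu_I-\mu_H\|=|a|\,\frac{|\langle x_i,Q_Hx_j\rangle|}{\|Q_Hx_i\|}\le\frac8{\Lambda^2},
$$
so (6) applies. Given $H$, the index $i$ is uniform over $p-b$ values, and the events $\{\mathcal J\setminus H=\{i\}\}$ are disjoint.

If $\varnothing\ne\mathcal J\subseteq I$, then $\mathcal J\setminus(I\setminus\{i\})=\{i\}$ for some $i\in I$. The average over $I$ of $\mathsf E_I\Pi_Y(\varnothing\ne\mathcal J\subseteq I)$ is therefore at most
$$
b\{2/(p-b)+O(e^{-\Lambda})\}=o(1).
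$$
So there is a regular $I$ with
$$
\mathsf E_I\Pi_Y(C_I)\le\mathsf E_I\Pi_Y(C_\varnothing\mid C_{\{j\}})+o(1). \tag{7}
$$

*The right side sees a one-variable signal.* The conditional probability in (7) depends only on $S=\langle x_j,Y\rangle/\|x_j\|$ and $W=\|Q_{\{j\}}Y\|^2$. These are independent under both laws in question. Under $(re_j,1)$, they are $\mathsf N(r+o(1),1)$ and $\chi^2_{n-1}$.

Both $I$ and $\varnothing$ are regular, so $\|P_Ix_j\|^2=b/n+O(\varepsilon)$. Under $(\mu_I,\sigma')$, it follows that $S\sim\mathsf N(r+o(1),1-o(1))$ and $\|Q_{\{j\}}\mu_I\|^2=D+o(\sqrt n)$. Hence $W$ is $\sigma'^2\chi^2_{n-2}$ plus an independent term equal to $D+o_{\mathsf P}(\sqrt n)$.

Under both laws, $(W-n)/\sqrt{2n}$ converges to $\mathsf N(0,1)$ in total variation, by the local limit theorem for chi-square densities. The two laws of $(S,W)$ are thus at total variation distance $o(1)$, and (7) gives the theorem.

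With known variance, the conditional probability depends on $S$ alone, and the same proof works with $\sigma'=1$. ∎

### A.3 Proof of Proposition 1

**Step 1: the initial radius.** Let $Y\sim\mathsf N(\mu,\mathrm{Id})$ with $\mu\in V_J$. For $l\notin J$, put $v=\pm\Lambda^{-1}XMe_l$. Then $v\perp V_J$, $\|v\|\le4/\Lambda$, and $\langle X\gamma,v\rangle=\pm\gamma_l/\Lambda$.

Construct $Y'$ by Lemma 2 with $I=[p]$ and $\tau=1$. With known variance, take $Y'=Y+v$ instead. By Lemma 2, (6) and validity, $\Pi_{Y'}(C_J)\ge e^{-\Lambda}$ except with probability $O(e^{-\Lambda})$. When this holds, (2) gives
$$
\int e^{\pm\gamma_l/\Lambda}dm_Y=m_{Y'}(\Omega)\le e^\Lambda m_{Y'}(C_J)=e^\Lambda m_Y(C_J).
$$
Sum over $l$ and both signs, and use validity for the first condition of tameness. We obtain
$$
q(J,1/\Lambda)=O(pe^{-\Lambda}). \tag{8}
$$

**Step 2: a family of perturbed data sets.** Fix $r>0$, with $r\le\sqrt p/\Lambda^3$ if the variance is unknown. Fix a regular $J$ of size $k\le p/2-b$, and let $Y$ be as above. Fix also $j\notin J$ and a sign $\zeta$.

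Call $I$ a *candidate* if $J\subseteq I$, $j\notin I$, and $|I\setminus J|\in\{b-1,b\}$. Put
$$
a=8rn/b,\qquad h=3a\varepsilon\le48r/\Lambda^3,\qquad v_I=\zeta aP_IQ_Jx_j=\zeta a(Q_J-Q_I)x_j .
$$
For a regular candidate, $\|v_I\|^2\le a^2(b/n+2\varepsilon)\le2a^2b/n$. With unknown variance this is at most $n/\Lambda^2$, and we let $Y_I$ be the vector given by Lemma 2 for $v=v_I$ and $\tau^2=1-\|v_I\|^2/(n-|I|)$. With known variance, let $Y_I=Y+v_I$.

In both cases $P_JY_I=P_JY$, and
$$
P_HY_I=P_HY_H\qquad\text{for candidates }H\subset I \tag{9}
$$
whenever these vectors are defined.

Call a candidate *good* if it is regular, the event $G$ of Lemma 2 occurs (when that lemma is used), $Y_I$ is $(I,r/2)$-tame, and
$$
|\langle x_l,Y_I-Y\rangle-8r\zeta\delta_{lj}|\le h\qquad\text{for all }l\notin J. \tag{10}
$$
We claim that, for a regular candidate,
$$
\mathsf P(I\text{ is not good})=O\{q(I,r)+pe^{-\Lambda}\}. \tag{11}
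$$

Regularity of $I$ and $J$ gives $|\langle x_l,v_I\rangle-8r\zeta\delta_{lj}|\le2a\varepsilon+a/n$. The remaining term in (10) is $(c-1)\langle x_l,Q_IY\rangle$. It is at most $a\varepsilon/2$ in absolute value when $G$ occurs and $|\langle x_l,Q_IY\rangle|\le2\sqrt{2\Lambda}$. So (10) fails with probability $O(pe^{-\Lambda})$.

Next, the law of $P_IY+v_I+\tau Q_IY$ is a mixture of laws $\mathsf N(\mu',\tau^2\mathrm{Id})$ with $\mu'\in V_I$. As $\tau\ge1/2$, each of these gives probability at most $q(I,r)$ to the points that are not $(I,r/2)$-tame. Lemma 2 now yields (11). With known variance, this last bound is immediate.

**Step 3: stability.** For a good $I$, define
$$
d\nu_I=1\{j\notin\mathcal J,\ N_I<K\}\,e^{-N_I}\,dm_{Y_I},\qquad\pi_I=\nu_I/\nu_I(\Omega).
$$
We show that, if $I$ and $H=I\setminus\{i\}$ are both good, then
$$
\pi_I(A)\le41\,\pi_H(A)+e^{1-\Lambda}\qquad\text{for all }A. \tag{12}
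$$

Divide all measures by a common constant so that $m=m_{Y_H}$ has $m(C_H)=1$. Write $N=N_H$ and $g=g_H$. By (2), (9) and (10), $dm_{Y_I}=e^\xi dm$ with $|\xi|\le2hNg$. Also $N_I\in\{N-1,N\}$. So both $\nu_I$ and $\nu_H$ are carried by $\{N\le K\}$, where $|\xi|=O(rg/\Lambda^2)$. Split this set into three parts.

- On $E=\{N<K,\ rg\le20\Lambda\}$ we have $|\xi|\le1$, so $e^{-1}\nu_H\le\nu_I\le e^2\nu_H$.
- On $\{N\le K,\ rg>20\Lambda\}$, both densities with respect to $m$ are at most $e^{rg/4}\le e^{-5\Lambda}e^{rg/2}$. By tameness, both masses are at most $e^{-2\Lambda}$.
- On $\{N=K,\ rg\le20\Lambda\}$, both densities are at most $e^{2-K}$. Since $m(\Omega)\le e^\Lambda$, both masses are at most $e^{2-2\Lambda}$.

Thus both measures give mass at most $e^{-\Lambda}$ to $E^c$. Since $C_H\subseteq E$, we have $\nu_H(E)\ge\max\{1,\nu_H(\Omega)/2\}$. Therefore
$$
\pi_I(A)\le\frac{e^2\nu_H(A)+e^{-\Lambda}}{e^{-1}\nu_H(E)}\le2e^3\pi_H(A)+e^{1-\Lambda},
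$$
which proves (12).

**Step 4: counting.** Suppose that $Y$ is $(J,r)$-tame and that, at each of the two sizes, at most a fraction $1/n$ of the candidates are not good.

Choose a uniform candidate $I$ of the larger size, then a uniform $i\in I\setminus J$, and put $H=I\setminus\{i\}$. Given $H$, the index $i$ is uniform over $p-k-b\ge p/2$ values. For good $H$, we have $\sum_{i\notin H}\pi_H(i\in\mathcal J)\le K$. By (12), the average over $I$ of
$$
1\{I\text{ is good}\}\sum_{i\in I\setminus J}\pi_I(i\in\mathcal J)
$$
is at most $b(82K/p+e^{1-\Lambda}+1/n)=o(1)$.

Hence, for some good $I$, $\pi_I$ gives probability at least $1/2$ to the event that $\mathcal J$ misses $I\setminus J$. On that event $N_J=N_I$. Using tameness of $Y_I$, then (10), and finally tameness of $Y$ with $hK\le r$, we get
$$
\begin{aligned}
m_{Y_I}(\Omega)&\le e^\Lambda m_{Y_I}(C_I)\le e^\Lambda\nu_I(\Omega)\le2e^\Lambda\,m_{Y_I}(N_J\le K,\ j\notin\mathcal J)\\
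&\le2e^\Lambda\int_{\{N_J\le K\}}e^{hKg_J}\,dm_Y\le2e^{4\Lambda}m_Y(C_J).
\end{aligned}
$$
On $\{N_J\le K,\ \zeta\gamma_j=g_J\}$, (10) gives $\langle X\gamma,Y_I-Y\rangle\ge(8r-hK)g_J\ge4rg_J$. So, by (2),
$$
\int_{\{N_J\le K,\ \zeta\gamma_j=g_J\}}e^{4rg_J}\,dm_Y\le2e^{4\Lambda}m_Y(C_J).
$$

If the supposition of this step holds for every pair $(j,\zeta)$, summing gives
$$
\int_{\{N_J\le K\}}e^{4rg_J}\,dm_Y\le e^{5\Lambda}m_Y(C_J).
$$
The Cauchy–Schwarz inequality and $m_Y(\Omega)\le e^\Lambda m_Y(C_J)$ then show that $Y$ is $(J,2r)$-tame.

**Step 5: iteration.** Bound the probability that the supposition fails by (11), Markov's inequality and a union bound over $(j,\zeta)$. This bound does not depend on $\mu$. When $J$, $j$ and then $I$ are chosen uniformly, $I$ is uniform among the sets of its size. Averaging over $J$ and allowing for irregular sets, we find
$$
\bar q_k(2r)\le\bar q_k(r)+O(np)\{\bar q_{k+b}(r)+\bar q_{k+b-1}(r)+pe^{-\Lambda}\}.
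$$
By (8) and induction,
$$
\bar q_k(2^\ell/\Lambda)\le n^{3\ell+2}e^{-\Lambda}\qquad\text{for }k\le p/2-\ell b,
$$
as long as each doubling obeys the restriction on $r$ in Step 2.

Let $\ell^\star=\lfloor\Lambda/(10\log n)\rfloor$. For $\ell\le\ell^\star$, the bound is at most $e^{-\Lambda/2}$, and $\ell b\le p/4$. Moreover,
$$
2^{\ell^\star}/\Lambda\ge\exp\{\Lambda/(15\log n)\}\ge\sqrt p .
$$
With known variance, take $\ell=\ell^\star$. With unknown variance, stop when the radius first exceeds $\sqrt p/\Lambda^3$. ∎

### A.4 Proof of Theorem 2

We turn noise into signal one variable at a time, keeping the norm of the data fixed. Put
$$
\rho^2=p/(n\Lambda^{10}),\qquad\sigma_k^2=\sigma^2(1-\rho^2)^{k-s}.
$$
Choose distinct indices $i_1,\dots,i_s$ uniformly at random, and let $J_k=\{i_1,\dots,i_k\}$.

*Construction.* We define $\mu_k\in V_{J_k}$ and $Y_k$ from $i_1,\dots,i_k$ and independent auxiliary variables, so that $Y_k\sim\mathsf N(\mu_k,\sigma_k^2\mathrm{Id})$ given $\mu_k$ and all the indices. Start with $\mu_0=0$. At stage $k$, split the noise as
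$$
Y_k-\mu_k=\sigma_{k+1}Z+\rho\sigma_kZ',
$$
where $Z,Z'$ are independent standard normal vectors, independent of $\mu_k$ and the indices.

Let $u$ be the unit vector along $Q_{J_k}x_{i_{k+1}}$. Let $\mathcal O$ be the reflection that exchanges $Q_{J_k}Z'$ and $\|Q_{J_k}Z'\|u$. It fixes $V_{J_k}$ pointwise. Set
$$
\mu_{k+1}=\mathcal O(\mu_k+\rho\sigma_kZ')\in V_{J_{k+1}},\qquad Y_{k+1}=\mathcal OY_k=\mu_{k+1}+\sigma_{k+1}\mathcal OZ .
$$
Since $\mathcal OZ$ is standard normal and independent of $\mu_{k+1}$ and the indices, the induction continues. Note that $\|Y_{k+1}\|=\|Y_k\|$ and $P_{J_k}Y_{k+1}=P_{J_k}Y_k$.

*Size of the signal.* By rotation invariance and induction, $\|\mu_s\|^2\sim(\sigma_0^2-\sigma^2)\chi^2_n$. With probability tending to one, the chi-square variable exceeds $n/2$. In that case
$$
n\log\Bigl(1+\frac{\|\mu_s\|^2}{n\sigma^2}\Bigr)\ge n\log\frac{1+e^{s\rho^2}}2\ge\frac{ns\rho^2}2=\frac{sp}{2\Lambda^{10}}. \tag{13}
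$$

*Response of the posterior.* Except with probability $O(e^{-\Lambda})$,
$$
|\langle x_{i_{k+1}},Y_{k+1}-Y_k\rangle|\le2\sigma_k\{2\rho\|Z'\|+|\langle u,Z\rangle|+|\langle u,\mathcal OZ\rangle|\}\le\frac{r_\star\sigma_k}{4\Lambda}.
$$
When this holds, (2) gives $m_{Y_{k+1}}(C_{J_{k+1}})\le(1+D_{k,i_{k+1}})\,m_{Y_k}(C_{J_k})$, where
$$
D_{k,i}=\frac1{m_{Y_k}(C_{J_k})}\int_{\{\mathcal J\setminus J_k=\{i\}\}}\exp\Bigl(\frac{r_\star\sigma_k\,g_{J_k}}{4\Lambda}\Bigr)\,dm_{Y_k}.
$$
The domains of integration are disjoint, and $e^{t/(4\Lambda)}\le e+e^{t-3\Lambda}$ for $t\ge0$. On the event $A_k$ that $Y_k$ is $(J_k,r_\star\sigma_k)$-tame, we therefore have
$$
\sum_{i\notin J_k}D_{k,i}\le1+e\min\{1/\Pi_{Y_k}(C_{J_k}),\,e^\Lambda\}.
$$
By validity, the minimum has expectation at most $\Lambda+1/\alpha_0$. Given $(J_k,Y_k)$, the index $i_{k+1}$ is uniform over at least $p/2$ values. Hence
$$
\mathsf E\sum_{k<s}1_{A_k}D_{k,i_{k+1}}=O(s\Lambda/p)=O(1/\Lambda).
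$$

By Proposition 1, all the $A_k$ occur except with probability $se^{-\Lambda/2}$. Apply Markov's inequality and multiply the bounds over $k$. With probability $1-o(1)$,
$$
m_{Y_s}(C_{J_s})\le e^{1/\sqrt\Lambda}\,m_{Y_0}(C_\varnothing)=e^{1/\sqrt\Lambda}\,m_{Y_s}(C_\varnothing). \tag{14}
$$
Thus some value $(J,X\beta)$ of $(J_s,\mu_s)$ satisfies (13) and gives (14) conditional probability $1-o(1)$. Given this value, $Y_s\sim\mathsf N(X\beta,\sigma^2\mathrm{Id})$. This proves the first claim, and the second follows from validity at $J$. ∎

### A.5 Proof of Theorem 3

Here $r_\star=R^3$. Draw $z$ from the standard normal distribution. By Proposition 1 and validity, with positive probability all of the following hold: $\|z\|\le2\sqrt n$; $z$ is $(\varnothing,r_\star)$-tame; and $\Pi_{z\pm r_\star x_j/4}(C_{\{j\}})\ge e^{-\Lambda}$ for all $j$ and both signs. Fix such a $z$.

By (2) and $\|x_j\|^2\le4$,
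$$
\int e^{\pm r_\star\langle x_j,X\gamma\rangle/4}\,dm_z\le e^\Lambda\int_{C_{\{j\}}}e^{r_\star|\gamma_j|}\,dm_z\le e^{4\Lambda}m_z(\Omega).
$$
Since $\|X\gamma\|\le4\sqrt p\max_j|\langle x_j,X\gamma\rangle|$, summing gives
$$
\int\exp\{r_\star\|X\gamma\|/(16\sqrt p)\}\,d\Pi_z\le e^{5\Lambda}.
$$

For $\|y\|\le R$, put $f=e^{\langle X\gamma,y-z\rangle}$. Then $\|y-z\|\le2R$, and Jensen's inequality gives
$$
\int|f-1|\,d\Pi_z\le\int e^{2R\|X\gamma\|}d\Pi_z-1\le\exp(160\Lambda\sqrt p/R^2)-1\le\frac1{2R}.
$$
As $d\Pi_y\propto f\,d\Pi_z$, the total variation distance between $\Pi_y$ and $\Pi_z$ is at most $1/(2R)$. Apply this also at $y=0$ and use the triangle inequality. ∎

### A.6 Proof of Theorem 4

Write $R_{\rm f}=R_{[p]}$ and $E_I=R_I-R_{\rm f}$.

*Deleting variables.* For $j\in I$, let $u$ and $v$ be the unit vectors along $Q_{I\setminus j}x_j$ and $Q_{[p]\setminus j}x_j$. Then $\hat\theta_j=\langle v,Y\rangle$ and $v=cu+Q_Iv$, where
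$$
c=\|Q_{[p]\setminus j}x_j\|/\|Q_{I\setminus j}x_j\|\ge(1+\omega)^{-1/2}.
$$
The vector $Q_Iv$ lies in $V_{[p]}$, is orthogonal to $V_I$, and has squared length $1-c^2$. Hence
$$
|\langle u,Y\rangle|\le\sqrt{1+\omega}\,|\hat\theta_j|+\sqrt{\omega E_I},
$$
and so
$$
E_{I\setminus j}=E_I+\langle u,Y\rangle^2\le(1+2\omega)(E_I+2\hat\theta_j^2).
$$

Now let $\beta\in C_J$. Write $I=H\cup N$, with $H\subseteq J$ and $\varnothing\ne N\subseteq J^c$, and put
$$
1-\eta=(1+2\omega)^{-|N|},\qquad G_N=(1+2\|\hat\theta_N\|^2/R_{\rm f})^\kappa .
$$
Deleting the elements of $N$ one by one gives $(1-\eta)E_H\le E_I+2\|\hat\theta_N\|^2$. Therefore
$$
(1-\eta)R_H+\eta R_{\rm f}\le R_I\,G_N^{1/\kappa}. \tag{15}
$$

*Bounding the posterior odds.* Put
$$
W=\sum_{H\subseteq J}w_H,\qquad\Xi=\frac1{\Pi_Y(C_J)},\qquad S=\sum_{\varnothing\ne N\subseteq J^c}G_N\,(4p)^{-|N|}.
$$
We claim that
$$
\Xi-1\le\Xi^{1/4}S. \tag{16}
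$$

In case (a), drop the term $\eta R_{\rm f}$ from (15). This gives $w_{H\cup N}\le G_N(4p)^{-|N|}w_H$. Summing yields $\Xi-1\le S$, which implies (16).

In case (b), the left side of (15) is at least $R_H^{1-\eta}R_{\rm f}^\eta$. Hölder's inequality then gives
$$
\sum_{H\subseteq J}w_{H\cup N}\le G_Ne^{-\lambda|N|}(2e^\lambda)^{p\eta}\,w_{[p]}^\eta W^{1-\eta}.
$$
Here $\eta\le2\omega|N|$, so $\eta\le1/4$ and $p\eta\le|N|/4$. Also $w_{[p]}\le\Xi W$. The right side is thus at most $G_Ne^{-\lambda|N|/2}\,\Xi^{1/4}W$, and summing over $N$ gives (16).

*Tail bound.* Put $d=n-p$ and $t=|N|$. Since $\theta_N=0$, the variable $\|\hat\theta_N\|^2$ is at most $\sigma^2\|L\|$ times a $\chi^2_t$ variable, independent of $R_{\rm f}\sim\sigma^2\chi^2_d$. Use $1+2\|L\|x\le(1+x)^{2\|L\|}$, and raise the degrees of freedom from $t$ to $2t$. The beta integral gives
$$
\mathsf EG_N^2\le\mathsf E\Bigl(1+\frac{\chi^2_{2t}}{\chi^2_d}\Bigr)^{d/4}=\prod_{i=0}^{t-1}\frac{d/2+i}{d/4+i}\le2^t .
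$$
By Minkowski's inequality,
$$
(\mathsf ES^2)^{1/2}\le\{1+\sqrt2/(4p)\}^p-1<1/2 .
$$
If $\Pi_Y(C_J)\le\alpha\le1/2$, then (16) forces $S\ge\Xi^{3/4}/2\ge\alpha^{-1/2}/2$. By Markov's inequality, this has probability at most $4\alpha\,\mathsf ES^2\le\alpha$. ∎

## References

Balch, M. S., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. *Proc. R. Soc. A*, 475:20180565.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.*, 43:1986–2018.

Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35:31–62.

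Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, 265–284. Springer.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21:21–59.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52:3396–3410.

Martin, R. (2024). Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228.

Martin, R. and Liu, C. (2013). Inferential models: A framework for prior-free posterior probabilistic inference. *J. Amer. Statist. Assoc.*, 108:301–313.

Martin, R., Xu, H., Zhang, Z., and Liu, C. (2014). Valid uncertainty quantification about the model in a linear regression setting. arXiv:1412.5139.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.*, 29:619–639.

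Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.*, 38:2587–2619.

Su, W., Bogdan, M., and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.*, 45:2133–2150.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 44:2497–2532.
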